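\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}
\title{A short proof of the oracle property in the high-dimensional generalized semiparametric model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the penalized estimating equations of Taavoni and Arashi for the generalized semiparametric mixed model with a diverging number of parameters. We apply Brouwer's theorem once, on a ball of radius one around the solution of the linearized equations. Existence, rates of convergence and asymptotic normality all follow from this step, which needs only Taylor's formula and moment bounds. The condition $p_n^3/n\to0$ is relaxed to $s_n^2/n\to0$, where $s_n$ counts the active and the spline coefficients. A Gaussian example shows that the normalizing matrices printed in the original oracle theorem are incorrect when random effects are present. We prove the theorem with the correct matrices, under explicitly stated conditions.
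\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Repeated measurements on a subject are dependent, and their mean often changes with time in a way that no parametric curve describes. The generalized semiparametric mixed model (GSMM) handles the first feature by random effects and the second by an unknown smooth function. Taavoni and Arashi \cite{TA} proposed to select its covariates by adding the SCAD penalty \cite{FL} to generalized estimating equations (GEE; \cite{LZ}) averaged over the posterior of the random effects. Their main result, Theorem 3, is an oracle property when the number $p_n$ of covariates satisfies $p_n^3/n\to0$.

Several proofs of related results are available. Wang \cite{W} treated the unpenalized GEE under $p_n^3/n\to0$. That proof approximates the estimating function and its gradient in five lemmas, obtains a root from a sign condition on a sphere, and expands a second time to obtain normality. Wang, Zhou and Qu \cite{WZQ} added the SCAD penalty and gave the notion of approximate solution used here. He, Zhu and Fung \cite{HZF} and Cheng, Zhou and Huang \cite{CZH} studied spline estimators for clustered data with a fixed number of covariates. Ma, Wang and Jiang \cite{MWJ} allowed exponentially many covariates, of which $o(n^{1/3})$ are active. Gauss and Nagler \cite{GN} developed a general theory of penalized estimating equations, using matrix concentration for existence and chaining for normality.

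In this paper, we look for the root within distance one of the solution of the linearized equations, measuring distance between vectors of linear predictors. Every coordinate of that solution is a weighted sum of independent variables, so its moments are easy to bound. These bounds make the whole nonlinear remainder $o_p(1)$ in Euclidean norm. Thus the step that produces the root also shows that it is asymptotically linear. No preliminary consistency proof, uniform gradient approximation, covering argument or eigenvalue bound for B-splines is needed. Comparing an estimator with an explicit stochastic expansion under a leverage condition is an old idea in robust regression; see Portnoy \cite{P} and Mammen \cite{M}. Solving on the true support and then checking the other coordinates is also standard \cite{WZQ}.

Two qualifications are necessary. First, Theorem 3 of \cite{TA} is false as printed for the Gaussian random-intercept model, because its closed formulas are not the derivative and the covariance of the estimating function. We use the actual derivative and covariance, which reduce to the printed formulas in the absence of random effects. Second, the conditions (A.1)--(A.8) of \cite{TA} are in a supplement that is not part of the arXiv text and that we have not seen. We state our own conditions, modelled on \cite{W,WZQ,HZF,CZH}, and do not claim that (A.1)--(A.8) imply them.

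Section \ref{sec2} describes the model and the estimating equations, and Section \ref{sec3} states the theorems. Section \ref{sec4} contains the counterexample and treats the Poisson model. Section \ref{sec5} concludes. The conditions, three lemmas and the proofs of the theorems follow as Supplementary Materials.

\section{Generalized Semiparametric Model}\label{sec2}

\subsection{Model specification}

There are $n$ independent subjects, each observed at $m$ times $t_{ij}\in[0,1]$, with $m$ fixed. Given the random effect $u_i$, the responses $y_{ij}$ are independent, with an exponential family density $p(y\mid\eta)$ of dispersion one, mean $\mu(\eta)$ and variance $\nu(\eta)$. The true linear predictor is
\[
\eta_{0ij}=X_{ij}^\top\beta_0+f_0(t_{ij})+Z_{ij}^\top u_i .
\]
We condition on the design. The law of $u_i$ is held at its true value, since the theorems of \cite{TA} concern equations for the regression parameters only.

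The function $f_0$ is approximated by a spline of degree $d$ with $L_n\asymp n^{1/(2r+1)}$ equally spaced interior knots, where $r$ is a positive integer. The spline space has dimension $h_n=L_n+d+1$. We identify a function with the vector of its values at the $t_{ij}$, and write $v_i\in\R^m$ for the block of $v\in\R^{nm}$ that belongs to subject $i$. Let $X$ and $B$ be the stacked covariate and spline design matrices, $D=(X,B)$ and $\theta=(\beta^\top,\alpha^\top)^\top$. The choice of spline basis affects neither $\hat\beta$ nor $\hat f$, and we take $B^\top B=nI$.

\subsection{Estimation procedure}

For $v\in\R^m$, evaluate the mean vector $\mu_i$ and $A_i=\diag(\nu_{i1},\dots,\nu_{im})$ at the predictor $\eta_{0i}+v$. For an $m\times m$ matrix $Q$, put
\[
\phi_i(v,Q)=A_i^{1/2}QA_i^{-1/2}(y_i-\mu_i),\qquad
w_i(v)=\prod_{j=1}^m\frac{p(y_{ij}\mid\eta_{0ij}+v_j)}{p(y_{ij}\mid\eta_{0ij})}.
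\]
By Bayes' formula, the posterior mean of $\phi_i$ at this predictor is
\begin{equation}\label{psi}
\psi_i(v,Q)=\frac{\E[\phi_i(v,Q)w_i(v)\mid y_i]}{\E[w_i(v)\mid y_i]},
\end{equation}
where $\E$ refers to the true law. Note that $\psi_i$ is linear in $Q$. For $v\in\R^{nm}$, let $\psi(v,Q)$ stack the vectors $\psi_i(v_i,Q)$. The estimating function of \cite{TA}, with estimated working correlation $\hat R$, is
\[
S_n(\theta)=D^\top\psi(D\theta-X\beta_0-f_0,\ \hat R^{-1}).
\]
Our theorems also hold if the posterior is frozen at the true parameter, that is, if $w_i\equiv1$. This includes the marginal GEE model, in which $u_i=0$ and the dependence within a subject is arbitrary.

\section{Regularization in the GSMM}\label{sec3}

The SCAD derivative $q_\lambda$ vanishes on $[a\lambda,\infty)$ for a fixed $a>2$. The penalized estimating function has components
\[
U_{nk}(\theta)=n^{-1}S_{nk}(\theta)-q_{\lambda_n}(|\beta_k|)\sign(\beta_k)
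\]
for the coordinates of $\beta$, and $U_{nk}=n^{-1}S_{nk}$ for those of $\alpha$. The factor $n^{-1}$, present in equation (9) of \cite{TA}, is needed for Theorem \ref{th1}(ii).

\subsection{Asymptotic properties}

Write $\beta_0=(\beta_{01}^\top,0^\top)^\top$, where $\beta_{01}$ consists of the $s_n^*\ge1$ nonzero coefficients, and partition $X=(X_{(1)},X_{(2)})$ accordingly. Put $s_n=s_n^*+h_n$ and $\theta_0=(\beta_0^\top,\alpha_0^\top)^\top$, where $B\alpha_0$ is a best uniform spline approximation of $f_0$. With $\bar R$ the limit of $\hat R$, define
\[
e_i=\psi_i(0,\bar R^{-1}),\qquad W_i=-\E\,\partial_v\psi_i(0,\bar R^{-1}),\qquad \Gamma_i=\Cov(e_i).
\]
Let $e$ stack the $e_i$, and let $W$ and $\Gamma$ be block diagonal with blocks $W_i$ and $\Gamma_i$. The matrix $W$ need not be symmetric. Set
\begin{gather*}
X^*=X_{(1)}-B(B^\top W^\top B)^{-1}B^\top W^\top X_{(1)},\\
H_n^*=X^{*\top}WX^*,\qquad M_n^*=X^{*\top}\Gamma X^*,\qquad \tau_n=M_n^{*-1/2}X^{*\top}Wf_0 .
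\end{gather*}
The vector $\tau_n$ is the standardized spline bias.

Conditions (C1)--(C6) are listed in the Supplementary Materials. Their restriction on the number of active covariates is $s_n^2/n\to0$. This follows from $p_n^2/n\to0$, and hence from $p_n^3/n\to0$. The three theorems concern the same sequence of estimators.

\begin{theorem}[Existence]\label{th1}
Under (C1)--(C5) there is $\hat\theta_n=(\hat\beta_{n1}^\top,\hat\beta_{n2}^\top,\hat\alpha_n^\top)^\top$ such that, with probability tending to one,
\begin{enumerate}
\item[(i)] $U_{nk}(\hat\theta_n)=0$ for all active and all spline coordinates;
\item[(ii)] $|U_{nk}(\hat\theta_n)|\le\lambda_n/\log n$ for all other coordinates.
\end{enumerate}
\end{theorem}

\begin{theorem}[Consistency]\label{th2}
Under (C1)--(C5), with $\hat f=B\hat\alpha_n$,
\begin{enumerate}
\item[(i)] $\|\hat\theta_n-\theta_0\|=O_p(\sqrt{s_n/n})$;
\item[(ii)] $n^{-1}\sum_{i,j}\{\hat f(t_{ij})-f_0(t_{ij})\}^2=O_p(n^{-2r/(2r+1)})$.
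\end{enumerate}
\end{theorem}

\begin{theorem}[Oracle properties]\label{th3}
Under (C1)--(C5), for all nonrandom unit vectors $\xi_n\in\R^{s_n^*}$,
\begin{enumerate}
\item[(i)] $\Prob(\hat\beta_{n2}=0)\to1$;
\item[(ii)] $\xi_n^\top\{M_n^{*-1/2}H_n^*(\hat\beta_{n1}-\beta_{01})-\tau_n\}\to\N(0,1)$ in distribution.
\end{enumerate}
If the design also satisfies (C6), then $\|\tau_n\|=o_p(1)$, and so
\begin{equation}\label{oracle}
\xi_n^\top M_n^{*-1/2}H_n^*(\hat\beta_{n1}-\beta_{01})\to\N(0,1)\quad\text{in distribution}.
\end{equation}
\end{theorem}

By (ii), for a fixed design \eqref{oracle} holds for all $\xi_n$ if and only if $\|\tau_n\|\to0$. Thus any hypotheses that give \eqref{oracle} must make the bias negligible, and (C6) is a customary way to do so. The rate in Theorem \ref{th2}(i) counts the spline coefficients. It gives the rate $\sqrt{p_n/n}$ of \cite{TA} when $s_n\le p_n$, as the indexing there presupposes.

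To compare the matrices, take the canonical link. Let $\varepsilon_i=y_i-\E(y_i\mid u_i)$, and let $R_0$ be the correlation matrix of $y_i$ given $u_i$. Differentiating \eqref{psi} and using the law of total variance gives, at $(v,Q)=(0,\bar R^{-1})$,
\begin{align*}
W_i&=\E[A_i^{1/2}\bar R^{-1}A_i^{1/2}]-\E\Cov(\phi_i,\varepsilon_i\mid y_i),\\
\Gamma_i&=\E[A_i^{1/2}\bar R^{-1}R_0\bar R^{-1}A_i^{1/2}]-\E\Cov(\phi_i\mid y_i).
\end{align*}
The matrices $\bar H_n^*$ and $\bar M_n^*$ of \cite{TA} use only the first terms, with posterior means in place of expectations. The second terms represent missing information in the sense of Louis \cite{L}. They vanish when there are no random effects, and \eqref{oracle} is then exactly the printed assertion.

\section{Examples}\label{sec4}

\subsection{Gaussian responses: the correction is necessary}

Let $m=2$, $\hat R=\bar R=I$ and
\[
y_{ij}=X_{ij1}+f_0(t_{ij})+u_i+\epsilon_{ij},
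\]
with all $u_i$ and $\epsilon_{ij}$ independent standard normal. The other covariates are bounded and inactive. Take $n$ even and pair the subjects. The two members of a pair share their times, and their first covariates are $(1,0)^\top$ and $(-1,0)^\top$.

Put $V=I+\mathbf 1\mathbf 1^\top$ and $o_i=u_i\mathbf 1+\epsilon_i$, so that $\Cov(o_i)=V$ and $(V^{-1})_{11}=2/3$. Then $\psi_i(v,I)=V^{-1}(o_i-v)$ and $W_i=\Gamma_i=V^{-1}$. Conditions (C1)--(C5) hold for smooth $f_0$, evenly spread times, $p_n\le n$ and $\lambda_n=n^{-1/8}$.

Consider any consistent estimator that satisfies Theorems \ref{th1}(i) and \ref{th3}(i). With probability tending to one its first coordinate is unpenalized. In the first equation, $f_0$ and the spline cancel within each pair, so the estimator then agrees with
\[
1+\frac{3}{2n}\sum_iX_{i(1)}^\top V^{-1}o_i\ \sim\ \N\Big(1,\frac3{2n}\Big).
\]
The formulas of \cite{TA} give $X^*=X_{(1)}$ and $\bar H_n^*=\bar M_n^*=n$, whatever correlation matrix is taken for $R_0$. Hence the printed statistic converges to $\N(0,3/2)$, not to $\N(0,1)$. Freezing the posterior does not help: then $\psi_i(v,I)=V^{-1}o_i-v$, and the limit is $\N(0,2/3)$.

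\subsection{Poisson responses}

The simulations of \cite{TA} use the logarithmic link and a $\N(0,\sigma^2)$ random intercept. Here $\nu$ is unbounded and (C3) fails. However, (C3) serves only to prove Lemma \ref{l1}, whose conclusion can be checked directly when $X_{ij}^\top\beta_0+f_0(t_{ij})$ is bounded.

Fix $i$ and $\|v\|\le1$. Put $\eta_j=X_{ij}^\top\beta_0+f_0(t_{ij})+v_j$, $\Lambda=\sum_je^{\eta_j}$ and $y_+=\sum_jy_{ij}$. The posterior density of $u_i$ is proportional to $\exp\{y_+u-\Lambda e^u-u^2/(2\sigma^2)\}$. If $\pi_k$ is the posterior mean of $e^{ku}$, then $\partial\pi_k/\partial\Lambda=\pi_1\pi_k-\pi_{k+1}$ and
\[
\psi_{ij}(v,Q)=\sum_kQ_{jk}e^{(\eta_j-\eta_k)/2}(y_{ik}-e^{\eta_k}\pi_1).
\]
So $\psi_i$ and its first two derivatives are bounded by $C(1+y_++\pi_3)\|Q\|$. Integration by parts and $-ue^{2u}\le1$ give $\Lambda\pi_3\le(y_++2)\pi_3^{2/3}+\sigma^{-2}$. Lemma \ref{l1} therefore holds with $K_i=C(1+y_+)^3$.

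\section{Conclusions}\label{sec5}

One fixed-point argument, centred at the linearized solution, gives the existence, consistency and oracle theorems for the penalized GSMM. It handles the estimated working correlation, the posterior weights and the spline error together, and it requires only $s_n^2/n\to0$. Standard errors should be based on the derivative and covariance of the posterior-averaged equations. We have not treated estimation of the random-effects law or Monte Carlo error in the posterior means.

\section*{Supplementary Materials}

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $i$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\V$ be the column space of $(X_{(1)},B)$, and put
\[
s=s_n,\quad L=L_n,\quad \kappa=\sqrt{s/n},\quad r'=\max(r,2),\quad \hat Q=\hat R^{-1},\quad \bar Q=\bar R^{-1}.
\]

\subsection*{S.1. Regularity conditions}

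\begin{enumerate}
\item[(C1)] The derivative of $f_0$ of order $r'$ is bounded, and $r'\le d+1$. When each knot interval is cut into $2d+1$ equal cells, every cell contains at least $cn/L$ of the $t_{ij}$.
\item[(C2)] The entries of $X$ are bounded by $C$. For all vectors $\gamma$ and splines $g$, we have $\|X_{(1)}\gamma\|^2\le Cn\|\gamma\|^2$ and $\|X_{(1)}\gamma+g\|^2\ge cn\|\gamma\|^2$.
\item[(C3)] $\E\exp(c\|\varepsilon_i\|)\le C$. Almost surely, within distance $c$ of each $\eta_{0ij}$, the functions $\mu$ and $\nu$ are twice continuously differentiable and $\mu',\mu'',\nu,\nu',\nu'',1/\nu$ are bounded by $C$.
\item[(C4)] $\|\hat Q-\bar Q\|=o_p(s^{-1/2})$ for a fixed positive definite $\bar Q$. For $v\in\V$, both $v^\top Wv$ and $v^\top\Gamma v$ are at least $c\|v\|^2$.
\item[(C5)] $s^2/n\to0$, $\lambda_n\to0$, $\min_{k\le s_n^*}|\beta_{0k}|/\lambda_n\to\infty$, and $(s+\log p_n)(\log n)^2=o(n\lambda_n^2)$.
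\end{enumerate}
The rate in (C4) follows from the rate $O_p(\sqrt{p_n/n})$ of \cite{W} when $p_n^2/n\to0$. In the marginal model with canonical link, the lower bounds in (C4) follow from (C3) if $R_0$ is positive definite. The last condition is used only to remove the bias.
\begin{enumerate}
\item[(C6)] For each $n$ the triples $(X_i,Z_i,t_i)$ are independent and identically distributed, and the $t_{ij}$ have densities bounded by $C$. Condition (C3) and the bound on the entries of $X$ hold for every design; the other conditions hold with probability tending to one. Moreover, $X_{i(1)}=\chi(t_i)+\tilde X_i$, where the coordinate functions of $\chi$ and their derivatives of order $r'$ are bounded by $C$, and $\E[\tilde X_i^\top W_i\,g_0(t_i)]=0$ for every bounded function $g_0$.
\end{enumerate}
In words, the weighted regression of the active covariates on time is smooth; compare \cite{HZF,CZH}.

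Besides Brouwer's theorem and Lyapunov's central limit theorem, we use three classical facts. For independent centred random vectors $Y_i$,
\begin{align}
\Big(\E\Big\|\sum_iY_i\Big\|^6\Big)^{1/3}&\le C\sum_i(\E\|Y_i\|^6)^{1/3}&&\text{in }\R^m,\label{MZ}\\
\E\Big\|\sum_iY_i\Big\|_\infty^2&\le C\log(2p)\sum_i\E\|Y_i\|_\infty^2&&\text{in }\R^p.\label{Nem}
\end{align}
These are the inequalities of Marcinkiewicz--Zygmund and of Nemirovski \cite{D}. Also, a function with bounded derivative of order $r'\le d+1$ is within $CL^{-r'}$ of a spline, uniformly on $[0,1]$ \cite[Chapter XII]{dB}. Hence $b=B\alpha_0-f_0$ satisfies
\begin{equation}\label{b}
\max_i\|b_i\|\le C\kappa,\qquad \|b\|^2\le CnL^{-2r'}\le C\min(L,n^{1/5}).
\end{equation}

\subsection*{S.2. Lemmas}

\begin{lemma}\label{l1}
We have $\E\psi_i(0,Q)=0$ for every $Q$. There are $\delta>0$ and $K_i=K_i(y_i)\ge1$, with $\E K_i^6\le C$, such that $\psi_i(\cdot,Q)$ and its first two derivatives are bounded by $K_i\|Q\|$ on $\|v\|\le\delta$. In particular, $\|W\|+\|\Gamma\|\le C$.
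\end{lemma}

\begin{proof}
The first claim follows from $w_i(0)=1$ and $\E(\varepsilon_i\mid u_i)=0$. For the second, let $\|Q\|=1$ and let $c$ be the constant in (C3). We have $\partial_{v_j}\log w_i=(\mu'/\nu)(y_{ij}-\mu)$, evaluated at $\eta_{0ij}+v_j$. Thus $\phi_i$ and the first two derivatives of $\phi_i$ and $\log w_i$ are bounded by $C(1+\|\varepsilon_i\|)$, and $|\log w_i|\le C\delta(1+\|\varepsilon_i\|)$.

For small $\delta$, it follows that $w_i$, $\phi_iw_i$, their first two derivatives and $1/w_i$ are all bounded by $Ce^{c\|\varepsilon_i\|/36}$. We may therefore differentiate under the expectations in \eqref{psi}. Put $Y_i=\E[e^{c\|\varepsilon_i\|/36}\mid y_i]\ge1$. Jensen's inequality gives $1/\E[w_i\mid y_i]\le CY_i$, and the quotient rule gives the claim with $K_i=CY_i^6$. Finally, $\E Y_i^{36}\le\E e^{c\|\varepsilon_i\|}\le C$.
\end{proof}

\begin{lemma}\label{l2}
If $v=X_{(1)}\gamma+g$ with $g$ a spline, then
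\[
\sqrt n\|\gamma\|+\|g\|\le C\|v\|,\qquad \max_i\|v_i\|\le C\kappa\|v\|.
\]
\end{lemma}

\begin{proof}
The first bound is immediate from (C2). In a knot interval $\mathcal I$, choose from each of the $d+1$ odd-numbered cells a time point at which $|g|$ is smallest. These points are at least $|\mathcal I|/(2d+1)$ apart, so Lagrange's interpolation formula and (C1) give
\begin{equation}\label{lag}
\sup_{\mathcal I}g^2\le C\frac Ln\sum_{t_{ij}\in\mathcal I}g(t_{ij})^2 .
\end{equation}
Hence $|v_{ij}|\le C\sqrt{s_n^*}\,\|\gamma\|+C\sqrt{L/n}\,\|g\|\le C\kappa\|v\|$.
\end{proof}

Let the columns of $J$ be an orthonormal basis of $\V$, and put $G=J(J^\top WJ)^{-1}J^\top$. By (C4), $\|(J^\top WJ)^{-1}\|\le C$. By Lemma \ref{l2}, the blocks of $J$ and $G$ satisfy
\begin{equation}\label{G}
\|J_i\|_F\le C\kappa,\qquad \|G_{ii}\|\le C\kappa^2,\qquad \sum_k\|G_{ik}\|_F^2\le C\kappa^2 .
\end{equation}
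Also, $GWv=v$ and $v^\top WG=v^\top$ for $v\in\V$.

With the inactive coefficients set to zero, the unpenalized equations for the others read $J^\top\psi(v,\hat Q)=0$, $v\in b+\V$. Their linearization $J^\top(e-Wv)=0$ has the solution
\[
z=Ge+b-\bar b,\qquad\text{where }\bar b=GWb .
\]

\begin{lemma}\label{l3}
There is a random $\hat v\in b+\V$ such that $\Prob\{J^\top\psi(\hat v,\hat Q)=0\}\to1$,
\[
\|\hat v-z\|=o_p(1),\qquad\text{and}\qquad\|\psi(\hat v,\hat Q)-\psi(0,\hat Q)\|=O_p(\sqrt s).
\]
\end{lemma}

\begin{proof}
On the ball $\B=\{z+J\omega:\|\omega\|\le1\}$ define $T(v)=v+G\psi(v,\hat Q)$. Since $v-z=GW(v-z)=G(Wv-e)$,
\begin{equation}\label{T}
T(v)-z=G\{\psi(v,\hat Q)-e+Wv\}.
\end{equation}
We show that this is $o_p(1)$ uniformly on $\B$. Recall that $n\kappa^2=s$ and $n\kappa^4=s^2/n\to0$.

\emph{Step 1: the coordinates are small.} Let $\zeta_i=\sup_{v\in\B}\|v_i\|$. By \eqref{b} and \eqref{G}, $\zeta_i\le\|(Ge)_i\|+\|\bar b_i\|+C\kappa$. Then \eqref{MZ} and \eqref{G} give $(\E\zeta_i^6)^{1/6}\le C(\kappa+\|\bar b_i\|)$. Moreover, $\|\bar b\|\le C\|b\|$ and $\|\bar b_i\|\le C\kappa\|b\|$. By H\"older's inequality and \eqref{b},
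\begin{equation}\label{mom}
\begin{aligned}
\E\sum_iK_i^2\zeta_i^2&\le C(n\kappa^2+\|b\|^2)\le Cs,\\
\E\sum_iK_i^2\zeta_i^4&\le C(n\kappa^4+\kappa^2\|b\|^4)\le C(s^2/n+sn^{-3/5})\to0 .
\end{aligned}
\end{equation}
In particular, $\max_i\zeta_i\le\delta$ with probability tending to one. On this event Lemma \ref{l1} applies throughout $\B$, and $T$ is continuous there.

\emph{Step 2: the remainder is small.} Let $\Delta=\hat Q-\bar Q$. Let $N$ be block diagonal, with the independent centred blocks $N_i=\partial_v\psi_i(0,\bar Q)+W_i$. By linearity in $Q$ and Taylor's formula,
\[
\psi(v,\hat Q)-e+Wv=\rho+\psi(0,\Delta)+Nv,\qquad \|\rho_i\|\le CK_i(\zeta_i^2+\|\Delta\|\zeta_i).
\]
By \eqref{mom} and (C4), $\sup_{\B}\|\rho\|^2=o_p(1)+O_p(s\|\Delta\|^2)=o_p(1)$.

\emph{Step 3: the centred terms are small.} Since $\|Gx\|\le C\|J^\top x\|$, it remains to bound $J^\top\psi(0,\Delta)$ and $J^\top Nv$, where $v=Ge+(b-\bar b)+J\omega$. Variances of independent terms add, so for fixed $Q$,
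\begin{gather*}
\E\|J^\top\psi(0,Q)\|^2\le Cs\|Q\|^2,\\
\E\|J^\top N(b-\bar b)\|^2\le C\kappa^2\|b\|^2\le Cn\kappa^4,\qquad \E\|J^\top NJ\|_F^2\le Cn\kappa^4 .
\end{gather*}
Applying the first bound to the $m^2$ matrix units gives $\|J^\top\psi(0,\Delta)\|=O_p(\sqrt s\|\Delta\|)=o_p(1)$.

The only term left is $J^\top NGe=\sum_{i,k}a_{ik}$, where $a_{ik}=J_i^\top N_iG_{ik}e_k$. As $\|J\|=1$, its diagonal part satisfies
\[
\E\Big\|\sum_ia_{ii}\Big\|^2\le\sum_i\E\|N_iG_{ii}e_i\|^2\le Cn\kappa^4 .
\]
Off-diagonal terms with different unordered index pairs are orthogonal, because some index then occurs in exactly one centred factor. Hence
\[
\E\Big\|\sum_{i\ne k}a_{ik}\Big\|^2\le2\sum_{i\ne k}\E\|a_{ik}\|^2\le C\kappa^2\sum_{i,k}\|G_{ik}\|_F^2\le Cn\kappa^4 .
\]

Thus \eqref{T} is uniformly $o_p(1)$. With probability tending to one, $T$ maps $\B$ continuously into itself and has a fixed point by Brouwer's theorem. Let $\hat v$ be the lexicographically smallest fixed point on this event, and $\hat v=z$ otherwise. On the event, $J^\top\psi(\hat v,\hat Q)=0$ and $\|\hat v-z\|=\|T(\hat v)-z\|=o_p(1)$. The last assertion follows from $\|\psi_i(\hat v_i,\hat Q)-\psi_i(0,\hat Q)\|\le CK_i\|\hat Q\|\zeta_i$ and \eqref{mom}.
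\end{proof}

\subsection*{S.3. Proofs of the main results}

Define $\hat\theta_n$ by $\hat\beta_{n2}=0$ and
\begin{equation}\label{def}
\hat v-b=X_{(1)}(\hat\beta_{n1}-\beta_{01})+B(\hat\alpha_n-\alpha_0),
\end{equation}
so that $S_n(\hat\theta_n)=D^\top\psi(\hat v,\hat Q)$. Since $\E\|Ge\|^2\le Cs$, Lemma \ref{l3} gives $\|\hat v-b\|=O_p(\sqrt s)$. By Lemma \ref{l2} and $B^\top B=nI$,
\begin{equation}\label{rate}
\|\hat\theta_n-\theta_0\|=O_p(\kappa).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}]
By \eqref{rate} and (C5), all active estimates exceed $a\lambda_n$ in absolute value with probability tending to one. Their penalty terms then vanish, and Lemma \ref{l3} gives (i).

For an inactive column $x_k$ of $X$, we have $nU_{nk}(\hat\theta_n)=x_k^\top\psi(\hat v,\hat Q)$ and $\|x_k\|\le C\sqrt n$. Apply \eqref{Nem} to $X^\top\psi(0,Q)$ for each matrix unit $Q$, and use the last assertion of Lemma \ref{l3}. This gives
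\begin{align*}
\max_k|x_k^\top\psi(\hat v,\hat Q)|
&\le\|X^\top\psi(0,\hat Q)\|_\infty+C\sqrt n\,\|\psi(\hat v,\hat Q)-\psi(0,\hat Q)\|\\
&=O_p\big(\sqrt{n\log(2p_n)}+\sqrt{ns}\big),
\end{align*}
which is $o_p(n\lambda_n/\log n)$ by (C5).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Part (i) is \eqref{rate}. Let $\Pi$ send an element of $\V$ to its spline part. It has rank $h_n$, and $\|\Pi\|\le C$ by Lemma \ref{l2}. By \eqref{def},
\[
\hat f-f_0=b+\Pi Ge-\Pi\bar b+\Pi(\hat v-z).
\]
Here $\E\|\Pi Ge\|^2\le C\|\Pi G\|_F^2\le Ch_n$, and the other terms have norm $O_p(\sqrt L)$. Since $h_n/n\asymp n^{-2r/(2r+1)}$, (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Part (i) holds by construction, and Theorem \ref{th1}(ii) shows that this choice solves the penalized equations in the required sense.

By (C2) and (C4), $\lambda_{\min}(M_n^*)\ge cn$. Put $\ell=X^*M_n^{*-1/2}\xi_n\in\V$. Then $\ell^\top\Gamma\ell=1$, so $\|\ell\|\le C$ and $\max_i\|\ell_i\|\le C\kappa$. We have $X^{*\top}WB=0$ and $\ell^\top WG=\ell^\top$. Therefore \eqref{def} and Lemma \ref{l3} give
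\[
\xi_n^\top\{M_n^{*-1/2}H_n^*(\hat\beta_{n1}-\beta_{01})-\tau_n\}
=\ell^\top W\hat v=\ell^\top Wz+o_p(1)=\sum_i\ell_i^\top e_i+o_p(1).
\]
The summands are independent and centred, their variances add to one, and $\sum_i\E|\ell_i^\top e_i|^3\le C\kappa\|\ell\|^2\to0$. Lyapunov's theorem proves (ii).

Now assume (C6). Let $g$ be the spline with $B^\top W(b-g)=0$. By (C4), $\|g\|\le C\|b\|$, and summing \eqref{lag} over the knot intervals gives $\int g^2\le C\|g\|^2/n\le CL^{-2r'}$. The orthogonality relations for $X^*$ and $b-g$ give
\[
-X^{*\top}Wf_0=X_{(1)}^\top W(b-g)=\chi^\top W(b-g)+\tilde X^\top W(b-g).
\]
In the first term we may subtract from each column of $\chi$ its spline approximation. Its squared norm is thus at most $Cs(nL^{-2r'})^2$.

For the second term, (C6) gives $\E\|\tilde X^\top Wg_0\|^2\le Cns\int g_0^2$ for every nonrandom bounded function $g_0$, the expectation now being over the design. Apply this to $b$ and to the $h_n$ members of an $L^2[0,1]$-orthonormal basis of the splines. By the Cauchy--Schwarz inequality, the second term has squared norm $O_p(nsh_nL^{-2r'})$.

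Both bounds are $O_p(sn^{2/5})=o_p(n)$. Since $\lambda_{\min}(M_n^*)\ge cn$, we obtain $\|\tau_n\|=o_p(1)$. Applying (ii) conditionally on the design gives \eqref{oracle}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CZH} G. Cheng, L. Zhou and J. Z. Huang, Efficient semiparametric estimation in generalized partially linear additive models for longitudinal/clustered data, Bernoulli 20 (2014) 141--163.
\bibitem{dB} C. de Boor, A Practical Guide to Splines, revised edition, Springer, 2001.
\bibitem{D} L. D\"umbgen, S. van de Geer, M. Veraar and J. Wellner, Nemirovski's inequalities revisited, Amer. Math. Monthly 117 (2010) 138--160.
\bibitem{FL} J. Fan and R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, J. Amer. Statist. Assoc. 96 (2001) 1348--1360.
\bibitem{GN} J. Gauss and T. Nagler, Asymptotics for estimating a diverging number of parameters -- with and without sparsity, arXiv:2411.17395, version of August 2026.
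\bibitem{HZF} X. He, Z.-Y. Zhu and W.-K. Fung, Estimation in a semiparametric model for longitudinal data with unspecified dependence structure, Biometrika 89 (2002) 579--590.
\bibitem{LZ} K.-Y. Liang and S. L. Zeger, Longitudinal data analysis using generalized linear models, Biometrika 73 (1986) 13--22.
\bibitem{L} T. A. Louis, Finding the observed information matrix when using the EM algorithm, J. Roy. Statist. Soc. B 44 (1982) 226--233.
\bibitem{MWJ} Y. Ma, H. Wang and X. Jiang, Penalized weighted GEEs for high-dimensional longitudinal data with informative cluster size, arXiv:2501.00839, 2025.
\bibitem{M} E. Mammen, Asymptotics with increasing dimension for robust regression with applications to the bootstrap, Ann. Statist. 17 (1989) 382--400.
\bibitem{P} S. Portnoy, Asymptotic behavior of $M$ estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation, Ann. Statist. 13 (1985) 1403--1417.
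\bibitem{TA} M. Taavoni and M. Arashi, High-dimensional generalized semiparametric model for longitudinal data, arXiv:1909.08498, 2019.
\bibitem{W} L. Wang, GEE analysis of clustered binary data with diverging number of covariates, Ann. Statist. 39 (2011) 389--417.
\bibitem{WZQ} L. Wang, J. Zhou and A. Qu, Penalized generalized estimating equations for high-dimensional longitudinal data analysis, Biometrics 68 (2012) 353--360.
\end{thebibliography}

\end{document}
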